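# Nearly optimal polynomial-time approximation of the supremal tolerance at non-degenerate vertices of multiobjective linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremal tolerance of an efficient solution measures how far all objective coefficients can move simultaneously before efficiency is lost. Its exact computation is intractable, and the usual polynomial-time bounds can miss it by an arbitrary factor. For rational data with $s\ge2$ objectives and a non-degenerate efficient vertex, we compute in polynomial time an admissible tolerance within a factor $O(s\sqrt{\log s})$ of the supremal one. The factor does not depend on the number of variables, the number of constraints or the values of the data. It is nearly optimal: for every $\varepsilon>0$, the factor $s^{1-\varepsilon}$ is NP-hard to achieve, already for percentage tolerances at non-degenerate vertices. At an efficient point with $\kappa$ surplus active constraints, our factor is $O(s+\sqrt\kappa)$ up to logarithms of $s+\kappa$.

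Keywords: *Multiobjective linear programming, tolerance analysis, necessary efficiency, approximation algorithm, plank theorem.*

## 1 Introduction

This paper asks how much of the true tolerance of an efficient solution can be certified in polynomial time. The tolerance approach goes back to Wendell [20]. It looks for one number such that all coefficients can vary independently by that amount, or that percentage, without affecting the status of a given solution.

For the objective coefficients of a multiobjective linear program, Hladík [10, 11] computed admissible tolerances that need not be the largest, and Sitarz [18] gave an upper bound. Hladík and Sitarz [13] found a formula for the supremal tolerance and evaluated it by up to $2^n$ fractional programs, where $n$ is the number of variables. They also derived an upper bound from the edges at the given vertex. The underlying test of necessary efficiency is co-NP-hard even at non-degenerate vertices [12]. Further conditions and bounds can be found in [8, 9]. As far as we know, no polynomial-time bound on the supremal tolerance has had a guarantee of quality. The lower bound of [10] and the edge bound of [13] are both arbitrarily inaccurate with two variables and two objectives (Section 4).

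We give a lower bound that is computed by linear programming and whose accuracy is governed by the number $s$ of objectives. This is the relevant parameter, since a model usually has far fewer objectives than variables. At non-degenerate vertices the loss is $O(s\sqrt{\log s})$. Under the exponential time hypothesis, no polynomial algorithm loses only $o(s/\log s)$ there. Under that hypothesis, the best polynomial-time factor at such vertices is thus determined up to $O(\log^{3/2}s)$.

The closest earlier guarantee concerns square matrices. Rump [17] estimated the componentwise distance to singularity within $(3+2\sqrt2)n$, and Zhang [21] reduced the factor to $n$ by Ball's plank theorem [2]. Our preliminary Theorem 1 uses Ball's theorem in the same way. The main work is to remove the dependence on $n$. The bound itself is in the spirit of lift-and-project relaxations [1]. Guarantees of a related type are known for affine policies in robust optimization [3, 7].

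Section 2 fixes the notation and states the tools. Section 3 defines the bound and states its guarantees. The algorithm is in Section 3.1, the main theorem is proved in Sections 3.2–3.4, and hardness is proved in Section 3.5. Section 4 contains examples.

## 2 Preliminaries and problem statement

Inequalities and absolute values of vectors and matrices are entrywise, and $x\gneqq y$ means $x\ge y$, $x\ne y$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

Let $x^*$ be an efficient solution of

$$\max\ Cx\quad\text{subject to}\quad Ax\le b,\ Bx=b', \tag{1}$$

where $C\in\mathbb R^{s\times n}$. That is, no feasible $x$ has $Cx\gneqq Cx^*$. The equations may be absent. Let $G\in\mathbb R^{s\times n}$ be a non-zero, non-negative matrix of scales. Percentage tolerances correspond to $G=|C|$, and additive tolerances to the all-ones matrix.

A number $\delta\ge0$ is an *admissible tolerance* if $x^*$ is efficient for every $C'$ with $|C'-C|\le\delta G$. The *supremal tolerance* $\delta^{\sup}\in[0,\infty]$ is the supremum of these numbers. To *approximate it within a factor $\alpha$* is to find $\hat\delta$ with $\delta^{\sup}/\alpha\le\hat\delta\le\delta^{\sup}$.

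Let $A^1$ consist of the $m'$ rows of $A$ that are active at $x^*$. Put

$$D=\ker B,\qquad K=\{d\in D;\ A^1d\le0\},\qquad \kappa=m'-\dim A^1(D).$$

Thus $K$ is the tangent cone, and the *degeneracy* $\kappa$ counts the surplus active inequalities. A vertex is non-degenerate when $\kappa=0$. Let $p\le s$ be the number of non-zero rows of $G$, where proportional rows are counted once.

**Lemma 1** (Hladík and Sitarz [13, Lemma 1]). *A number $\delta\ge0$ is admissible iff no $d\in K$ satisfies $Cd+\delta G|d|\gneqq0$.*

We use two consequences, also from [13].

* **(a)** If $\delta$ is not admissible, then some $d\in K$ has $Cd+\delta G|d|\ge0$ and $1^TG|d|=1$. Indeed, $G|d|=0$ in Lemma 1 would contradict the efficiency of $x^*$.
* **(b)** If some $d\in K$ has $Cd+\delta G|d|\ge0$ and $G|d|\ne0$, then $\delta^{\sup}\le\delta$. Indeed, $d$ violates the condition of Lemma 1 for every larger tolerance.

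The next lemma is a rescaled form of Ball's plank theorem.

**Lemma 2.** *Let $f_1,\dots,f_k$ be affine functions on $\mathbb R^k$ with $\partial f_i/\partial\lambda_i=\gamma_i>0$, and let $\theta>0$. Then some $\lambda$ satisfies $|f_i(\lambda)|\ge\theta$ for all $i$ and $\|\lambda\|^2\le\theta^2\sum_i\gamma_i^{-2}$.*

*Proof.* Ball [2, Theorem 8] proved the following. Given a real square matrix $(a_{ij})$ with unit diagonal, reals $m_i$ and numbers $\pi_i>0$, there is $\mu$ such that $\sum_j\mu_j^2/\pi_j\le\sum_j\pi_j$ and $|\sum_ja_{ij}\mu_j-m_i|\ge\pi_i$ for all $i$.

Put $\tau_i=\theta/\gamma_i$ and substitute $\lambda_j=\mu_j/\tau_j$. The function $\tau_if_i/\gamma_i$ then has coefficient $1$ at $\mu_i$. Apply Ball's theorem to these functions with $\pi_i=\tau_i^2$. □

We also need the sparsification of $\ell_1$ norms.

**Lemma 3** (Talagrand [19]; in this form, Cohen and Peng [5, Theorem 1.1]). *Let $m_1,\dots,m_N\in\mathbb R^q$ and $y\in\mathbb R^N_+$. There is $u\in\mathbb R^N_+$ with $O(q\log(q+1))$ non-zero entries such that*

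$$\sum_ky_k|z^Tm_k|\le\sum_ku_k|z^Tm_k|\le2\sum_ky_k|z^Tm_k|\qquad\text{for all }z\in\mathbb R^q.$$

Finally, let $g$ be a standard Gaussian vector and $f$ a function with Lipschitz constant $L$. The Gaussian Poincaré and concentration inequalities [4] state that

$$\operatorname{Var}f(g)\le L^2,\qquad \Pr[f(g)\le\mathbb Ef(g)-a]\le e^{-a^2/(2L^2)}\quad(a\ge0). \tag{2}$$

## 3 Main results

The difficulty in Lemma 1 lies in the vector $|d|$. We replace it by a vector $v$ whose entries are witnessed by $n$ separate segments with a common midpoint. For fixed $\delta\ge0$, consider the following linear system in the variables $c,w^1,\dots,w^n,v\in\mathbb R^n$:

$$
\begin{aligned}
&c\pm w^j\in K,\qquad C(c\pm w^j)+2\delta Gv\ge0,\qquad v_j=w^j_j\ge0\qquad(j=1,\dots,n),\\
&1^TGv=1 .
\end{aligned}\tag{3}
$$

Both signs are imposed. Since $Gv\ge0$, solvability is preserved when $\delta$ increases. With $\inf\emptyset=\infty$, define

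$$\delta^{\rm low}=\inf\{\delta\ge0;\ (3)\text{ is solvable}\}.$$

**Theorem 1.** *If (3) is unsolvable, then $\delta$ is admissible. Moreover, $\delta^{\rm low}\le\delta^{\sup}\le2n\,\delta^{\rm low}$.*

*Proof.* Suppose that $\delta$ is not admissible, and take $d$ from (a). Put $c=d$ and $v=|d|$, and choose $w^j\in\{d,-d\}$ with $w^j_j=|d_j|$. The points $c\pm w^j$ are $0$ and $2d$, so (3) holds. This proves the first statement and the first inequality.

Conversely, take a solution of (3). The polyhedron

$$P=\{d\in K;\ Cd+2\delta Gv\ge0\} \tag{4}$$

contains all the points $c\pm w^j$. Since $Gv\neq0$, statement (b) gives, for every $a>0$,

$$d\in P,\quad G|d|\ge Gv/a\qquad\Longrightarrow\qquad\delta^{\sup}\le2a\delta. \tag{5}$$

Consider $d=c+\sum_j\lambda_jw^j$, where $j$ runs over the indices with $v_j>0$. Apply Lemma 2 to the functions $d_j/v_j$ with $\theta=1/n$. We obtain $|d|\ge v/n$ and $\|\lambda\|^2\le1/n$. Hence $\sum_j|\lambda_j|\le1$, so $d\in P$ by convexity. Now use (5) with $a=n$. □

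Our main result is that the accuracy of the same bound does not deteriorate with $n$.

**Theorem 2.** *Let $t=s+\kappa+2$. There is an absolute constant $c_0$ such that*

$$\delta^{\rm low}\le\delta^{\sup}\le c_0\Big(p\sqrt{\log t}+\sqrt{\min\{n,t\}}\,\log^{5/2}t\Big)\,\delta^{\rm low}. \tag{6}$$

*In particular, at a non-degenerate vertex with $s\ge2$ objectives, the factor is $O(s\sqrt{\log s})$ for every $G$, and it is $O(\sqrt s\log^{5/2}s)$ for additive tolerances.*

By (5), we have to find one point of $P$ at which all entries of $G|d|$ are large. We first move the midpoint $c$ to a face of $P$ of dimension $O(t\log t)$, at the cost of a constant factor. We then find the point inside that face. Both steps belong to the analysis only. The algorithm just solves (3).

### 3.1 Computing the bound

Let $\alpha$ be the smaller of $2n$ and the factor in (6).

**Theorem 3.** *For rational data and rational $x^*$, a deterministic polynomial-time algorithm either finds that $\delta^{\sup}=\infty$, or returns an admissible tolerance $\hat\delta\ge\delta^{\sup}/(2\alpha)$.*

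*Proof.* By Cramer's rule applied to basic solutions, the solvability of (3) depends only on the signs of the minors of its augmented matrix. After clearing denominators, these minors are integer polynomials in $\delta$ whose coefficients have polynomial length. Cauchy's root bound gives a polynomially bounded integer $\beta$ such that all positive roots of the non-zero minors lie in $(2^{-\beta},2^\beta)$. Hence solvability is constant on $(0,2^{-\beta}]$ and on $[2^\beta,\infty)$.

If (3) is unsolvable at $2^\beta$, then $\delta^{\sup}=\infty$. If it is solvable at $2^{-\beta}$, then $\delta^{\rm low}=\delta^{\sup}=0$, and we return $0$. Otherwise, binary search over the exponents finds a power of two $\hat\delta$ such that (3) is unsolvable at $\hat\delta$ and solvable at $2\hat\delta$. This takes $O(\log\beta)$ linear programs. By Theorems 1 and 2, $\hat\delta$ is admissible and $\delta^{\sup}\le2\alpha\hat\delta$. □

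### 3.2 Moving to a face of small dimension

Let $M\in\mathbb R^{q\times N}$ have columns $m_1,\dots,m_N$, and let $h_1,\dots,h_n\in\mathbb R^N$. For $y\in\mathbb R^N_+$ define $\omega(y)\in\mathbb R^n_+$ by

$$\omega_j(y)=\max\{h_j^Tw;\ Mw=0,\ |w|\le y\}=\min_{z\in\mathbb R^q}\sum_ky_k|h_{jk}-z^Tm_k|. \tag{7}$$

The second equality is linear programming duality. The map $\omega$ is monotone and positively homogeneous.

**Lemma 4.** *For every $G'\in\mathbb R_+^{p\times n}$ and $y\in\mathbb R^N_+$, there is $y'\in\mathbb R^N_+$ with $O((p+q)\log(p+q+1))$ non-zero entries such that*

$$My'=My,\qquad G'\omega(y')\ge\tfrac1{16}\,G'\omega(y).$$

The proof borrows the two-stage scheme of sampling for $\ell_1$ regression [6]. In the second stage we aggregate the residuals of all $n$ regression problems (7) by $G'$. This is why the support does not grow with $n$.

*Proof.* Write $\|z\|_u=\sum_ku_k|z^Tm_k|$. Lemma 3 gives a sparse $u^0\ge0$ with

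$$\|z\|_y\le\|z\|_{u^0}\le2\|z\|_y\qquad\text{for all }z.$$

Let $z_j$ attain the minimum in (7) for the weights $u^0$. Put

$$e_{jk}=|h_{jk}-z_j^Tm_k|,\qquad\rho_k=G'(e_{1k},\dots,e_{nk})^T\in\mathbb R^p_+.$$

Apply Lemma 3 again, now to the vectors $(m_k,\rho_k)\in\mathbb R^{q+p}$ with weights $y$, and call the result $u^1$. Testing with the vectors $(z,0)$ and with the last $p$ unit vectors gives

$$\|z\|_{u^1}\le2\|z\|_y\le2\|z\|_{u^0},\qquad\sum_ku^1_k\rho_k\ge\sum_ky_k\rho_k\ge G'\omega(y). \tag{8}$$

Put $u=u^0+u^1$. Fix $j$ and $z$, and let $\varepsilon_k=|h_{jk}-z^Tm_k|$. By the choice of $z_j$,

$$\|z-z_j\|_{u^0}\le\sum_ku^0_k(\varepsilon_k+e_{jk})\le2\sum_ku^0_k\varepsilon_k.$$

Therefore

$$\sum_ku^1_ke_{jk}\le\sum_ku^1_k\varepsilon_k+\|z-z_j\|_{u^1}\le\sum_ku^1_k\varepsilon_k+4\sum_ku^0_k\varepsilon_k\le4\sum_ku_k\varepsilon_k.$$

Minimizing over $z$ yields $\sum_ku^1_ke_{jk}\le4\omega_j(u)$. Multiplying by $G'$ and using (8), we get $G'\omega(y)\le4G'\omega(u)$.

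It remains to restore the equation. If $z^Tm_k\ge0$ for all $k$, then

$$z^TM(y-u/4)=\|z\|_y-\tfrac14\|z\|_u\ge0.$$

By Farkas' lemma, $M(y-u/4)$ lies in the cone generated by the $m_k$. By Carathéodory's theorem, it equals $Mu^2$ for some $u^2\ge0$ with at most $q$ non-zero entries. The vector $y'=u/4+u^2$ has the required support size, and it satisfies $My'=My$ and $\omega(y')\ge\omega(u)/4$. □

### 3.3 A plank theorem for sums of absolute values

Let $Q=\{w\in\mathbb R^r;\ |u_k^Tw|\le1,\ k=1,\dots,N\}$ be bounded, with $r\ge1$ and $N\ge3$. Boundedness implies $r\le N$. Put $\|h\|_*=\max_{w\in Q}h^Tw$.

**Theorem 4.** *For $i=1,\dots,p$, let $F_i(w)=\sum_j|h_{ij}^Tw+\beta_{ij}|$ be a finite sum, and put $V_i=\sum_j\|h_{ij}\|_*$. There is $w\in Q$ such that*

$$F_i(w)\ge\frac{V_i}{10^4\big(p\sqrt{\log N}+\sqrt r\log^2N\big)}\qquad(i=1,\dots,p).$$

Two losses are involved. A single sum may stay below about $V_i/\sqrt r$ on all of $Q$, and making $p$ sums large simultaneously may cost a factor of about $p$. The theorem says that these losses add rather than multiply, up to logarithms. Their product would give only about $s^{3/2}$ at non-degenerate vertices.

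We start from a Gaussian point, as in the rounding of [15], and repair it by Lemma 2. A sum that is expensive to repair turns out to need repair only with a correspondingly small probability.

*Proof.* Discard the sums with $V_i=0$ and scale the others so that $V_i=1$. By John's theorem, after a linear change of coordinates $Q$ contains the unit ball and lies in the ball of radius $\sqrt r$. Then $\|h\|\le\|h\|_*\le\sqrt r\|h\|$. Put

$$\ell=\log N\ge1,\qquad\theta=\big(200p+1600\sqrt r\,\ell^{3/2}\big)^{-1}.$$

We will find $w'\in6\sqrt\ell\,Q$ with $F_i(w')\ge\theta$ for all $i$. This suffices, because the $\beta_{ij}$ are arbitrary: apply it to the constants $6\sqrt\ell\,\beta_{ij}$ and take $w=w'/(6\sqrt\ell)$.

*Step 1: distance from subspaces.* Let

$$\gamma_i=\max_{w\in Q}\sum_j|h_{ij}^Tw|,$$

and let $R_i\in Q$ be a maximizer. We claim that every subspace $E\subseteq\mathbb R^r$ of dimension at most $k$ satisfies

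$$1\le k\gamma_i+(k+1)\sqrt r\sum_j\operatorname{dist}(h_{ij},E). \tag{9}$$

Take an Auerbach basis of $(E,\|\cdot\|_*)$, that is, a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are represented by points $w_l\in Q$. There are at most $k$ of them, and $\|e\|_*\le\sum_l|e^Tw_l|$ for $e\in E$.

Let $e_j$ be the orthogonal projection of $h_{ij}$ onto $E$, and put $\eta=\sum_j\|h_{ij}-e_j\|_*$. Then

$$1\le\sum_j\|e_j\|_*+\eta\le\sum_l\sum_j|e_j^Tw_l|+\eta\le k(\gamma_i+\eta)+\eta,$$

which gives (9). The choice $E=\mathbb R^r$ shows that $\gamma_i\ge1/r\ge1/N$.

*Step 2: the Gaussian point.* Define $W:\mathbb R^p\times\mathbb R^r\to\mathbb R^r$ by

$$W(\lambda,z)=p^{-1/2}\sum_i\lambda_iR_i+z.$$

For every $h\in\mathbb R^r$,

$$\|W^Th\|^2=\frac1p\sum_i(h^TR_i)^2+\|h\|^2\le2\|h\|_*^2. \tag{10}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^{p+r}$. Consider the closed convex sets $S_i=\{\xi;\ F_i(W\xi)\le\theta\}$. We claim that

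$$\Pr[\operatorname{dist}(g,S_i)\le1]\le10^4\gamma_i^2. \tag{11}$$

Fix $i$ and omit it from the notation. We may assume that $S\ne\emptyset$. Let $\pi(g)$ be the point of $S$ nearest to $g$, and put

$$\Delta^2=\mathbb E\|g-\pi(g)\|^2,\qquad J=\mathbb E\big[g\,(g-\pi(g))^T\big].$$

The coordinates of $g$ are orthonormal in $L^2$. By Bessel's inequality, the Frobenius norm of $J$ is at most $\Delta$.

Put $a_j=W^Th_j$ and $\varphi_j=a_j^T\pi(g)+\beta_j$. Then

$$\sum_j|\varphi_j|\le\theta,\qquad\mathbb E[\varphi_jg]=(I-J)a_j,\qquad\operatorname{Var}\varphi_j\le\|a_j\|^2.$$

The last bound follows from (2), since $\pi$ is 1-Lipschitz. Taking the inner product with a suitable unit vector, we get $\|(I-J)a_j\|=\mathbb E[\varphi_jZ_j]$ for a standard normal variable $Z_j$.

Let $\Lambda=6\sqrt\ell$, and write $Z_j=Z_j'+Z_j''$, where $Z_j'$ is the point of $[-\Lambda,\Lambda]$ nearest to $Z_j$. Then $\mathbb EZ_j''=0$ and

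$$\mathbb E(Z_j'')^2=\frac2{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+\Lambda)^2/2}\,dx\le e^{-\Lambda^2/2}=N^{-18}.$$

By the Cauchy–Schwarz inequality, $\mathbb E[\varphi_jZ_j]\le\Lambda\,\mathbb E|\varphi_j|+\|a_j\|N^{-9}$. Since $\sum_j\|a_j\|\le\sqrt2$ by (10), we obtain

$$\sum_j\|(I-J)a_j\|\le6\sqrt\ell\,\theta+\sqrt2\,N^{-9}. \tag{12}$$

Use the singular value decomposition to write $J=J_1+J_2$, where $J_2$ has operator norm at most $1/2$ and $k:=\operatorname{rank}J_1\le4\Delta^2$. The identity

$$a_j=(I-J_2)^{-1}J_1a_j+(I-J_2)^{-1}(I-J)a_j$$

shows that $a_j$ is within $2\|(I-J)a_j\|$ of the range of $(I-J_2)^{-1}J_1$. Projection onto the last $r$ coordinates maps $a_j$ to $h_j$, and it maps this range to a subspace of dimension at most $k$. Thus (9) and (12) give

$$1\le k\gamma+(k+1)\sqrt r\,\big(12\sqrt\ell\,\theta+3N^{-9}\big).$$

If $\Delta^2\le8\ell$, then $k+1\le33\ell$, and the second summand is at most

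$$396\sqrt r\,\ell^{3/2}\theta+99N^{-15/2}\le\tfrac12.$$

In that case $4\Delta^2\gamma\ge k\gamma\ge1/2$. So in all cases

$$\Delta^2\ge\min\{8\ell,\ 1/(8\gamma)\}.$$

The distance to $S$ is 1-Lipschitz. By the variance bound in (2), its mean is at least $\Delta-1$. The concentration bound in (2) now yields

$$\Pr[\operatorname{dist}(g,S)\le1]\le e^{-\max\{\Delta-2,0\}^2/2}\le e^{2-\Delta^2/4}\le e^2\max\big\{N^{-2},e^{-1/(32\gamma)}\big\}.$$

We have $N^{-2}\le\gamma^2$, and $e^{-x}\le x^{-2}$ for $x>0$. Hence the right-hand side is at most $1024e^2\gamma^2$, which proves (11).

*Step 3: the repair.* Let $T=\{i;\ \operatorname{dist}(g,S_i)\le1\}$. By (11) and Markov's inequality, with probability at least $3/4$,

$$\sum_{i\in T}\gamma_i^{-2}\le4\cdot10^4p. \tag{13}$$

Each $u_k^TWg$ is a centered normal variable, with variance at most $2$ by (10). Therefore $Wg\notin4\sqrt\ell\,Q$ has probability at most $2N\cdot N^{-4}<1/4$. Fix $g$ such that (13) holds and $Wg\in4\sqrt\ell\,Q$.

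For $i\in T$ choose signs $\sigma_{ij}$ with $\sum_j\sigma_{ij}h_{ij}^TR_i=\gamma_i$. For $\lambda\in\mathbb R^p$ supported on $T$, put $\xi=g+(\lambda,0)$ and

$$f_i(\lambda)=\sum_j\sigma_{ij}\big(h_{ij}^TW\xi+\beta_{ij}\big)\qquad(i\in T).$$

Then $\partial f_i/\partial\lambda_i=\gamma_i/\sqrt p$. Lemma 2 gives $\lambda$ such that $|f_i(\lambda)|\ge\theta$ for all $i\in T$ and

$$\|\lambda\|^2\le\theta^2p\sum_{i\in T}\gamma_i^{-2}\le(200p\theta)^2\le1.$$

If $T$ is empty, take $\lambda=0$.

Put $w'=W\xi$. For $i\in T$ we have $F_i(w')\ge|f_i(\lambda)|\ge\theta$. For $i\notin T$ we have $\xi\notin S_i$, because $\|\xi-g\|\le1$, and so $F_i(w')>\theta$. Finally, (10) gives $|u_k^Tw'|\le4\sqrt\ell+\sqrt2\le6\sqrt\ell$ for all $k$. □

### 3.4 Proof of Theorem 2

The first inequality is part of Theorem 1. For the second, take any $\delta$ for which (3) has a solution. Write the polyhedron (4) as $P=\{d\in D;\ Ud\le f\}$, where

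$$U=\begin{pmatrix}A^1\\-C\end{pmatrix},\qquad f=\begin{pmatrix}0\\2\delta Gv\end{pmatrix}.$$

Since $\dim U(D)\ge\dim A^1(D)$, the subspace $U(D)\subseteq\mathbb R^{m'+s}$ has codimension at most $s+\kappa$. Hence $U(D)=\ker M$ for a matrix $M$ with $q=s+\kappa$ rows.

If some $z\in D$ has $Uz=0$ and $G|z|\ne0$, then $\delta^{\sup}=0$ by (b), and we are done. Otherwise, for each non-zero column $j$ of $G$, the functional $z\mapsto z_j$ vanishes on $D\cap\ker U$. So there is a vector $h_j$ with $z_j=h_j^TUz$ for all $z\in D$. For the zero columns put $h_j=0$. Let $G'$ contain one row from each of the $p$ classes of proportional non-zero rows of $G$.

Put $y=f-Uc$. The conditions $c\pm w^j\in P$ imply $|Uw^j|\le y$. Consequently $G'\omega(y)\ge G'v$. Lemma 4 gives $y'\ge0$ with $N'=O(t\log t)$ non-zero entries such that

$$My'=My,\qquad G'\omega(y')\ge G'v/16.$$

As $y'-y\in U(D)$, we can write $y'=f-Uc'$ with $c'\in D$.

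Consider $Q=\{w\in U(D);\ |w|\le y'\}$. Within its linear span, $Q$ is described by $N'$ pairs of inequalities, which we repeat if $N'<3$. Its dimension $r$ is at most $\min\{n,N'\}$, and it is positive because $G'v\ne0$. Apply Theorem 4 to

$$F_i(w)=\sum_jG'_{ij}\,|h_j^Tw+c'_j|,\qquad V_i=(G'\omega(y'))_i.$$

Write the resulting point as $w=Uz$ with $z\in D$, and put $d=c'+z$. Then $f-Ud=y'-w\ge0$, so $d\in P$. Moreover, $(G'|d|)_i=F_i(w)$. Thus $G'|d|\ge G'v/a$ with

$$a=O\big(p\sqrt{\log t}+\sqrt r\log^2t\big)=O\Big(p\sqrt{\log t}+\sqrt{\min\{n,t\}}\log^{5/2}t\Big).$$

Every row of $G$ is a non-negative multiple of a row of $G'$, so $G|d|\ge Gv/a$ as well. By (5), $\delta^{\sup}\le2a\delta$. Taking the infimum over $\delta$ proves (6). The two special cases follow from $\kappa=0$ together with $p\le s$ and $p=1$, respectively. □

**Remark 1.** We have not optimized $c_0$, and Theorem 1 gives the better numerical guarantee for small problems. The linear-size sparsifiers of Reis and Rothvoss [16] can replace Lemma 3. This lowers the exponent $5/2$ in (6) to $2$.

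### 3.5 Hardness of approximation

The exponent of $s$ in Theorem 2 and the exponent of $n$ in Theorem 1 cannot be lowered by any polynomial method, unless P = NP.

**Theorem 5.** *Consider only instances in which $x^*$ is a non-degenerate vertex and $G=|C|$.*

1. *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\delta^{\sup}$ within $\max\{s,n\}^{1-\varepsilon}$.*
2. *Under the exponential time hypothesis, no polynomial-time algorithm approximates $\delta^{\sup}$ within a factor $\alpha(s)=o(s/\log s)$.*

*Proof.* Take a 3-CNF formula with $k$ variables and $\mu$ clauses, each on three distinct variables. Let $L$ be a positive integer, and put $\theta_l=l/(2L)$ for $l=-L,\dots,L$. The program has variables $\tau,x_i,u_{il},u'_{il}$, where $i=1,\dots,k$, and constraints

$$\tau\ge0,\qquad x_i+\tau\ge0,\qquad u_{il}\le x_i-\theta_l\tau\le u'_{il}.$$

The constraint matrix is square and triangular with non-zero diagonal. Thus $x^*=0$ is a non-degenerate vertex. Represent the literals of the $i$th variable by $x_i$ and $-x_i$. The objectives are

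$$
\begin{aligned}
&\tau-x_i&&\text{for each }i,&&\text{(14a)}\\
&\tau+\text{the sum of the three literals}&&\text{for each clause},&&\text{(14b)}\\
&-\tau-8L(u'_{il}-u_{il})&&\text{for each }i,l.&&\text{(14c)}
\end{aligned}
$$

Let $0\le\delta<1/5$, and let a feasible vector $d=(\tau,x,u,u')$ satisfy $Cd+\delta|C||d|\ge0$. The constraints give

$$|u_{il}|+|u'_{il}|\le2|x_i-\theta_l\tau|+(u'_{il}-u_{il}).$$

So the rows (14c) imply

$$(1-\delta)\big(\tau+8L(u'_{il}-u_{il})\big)\le16L\delta\,|x_i-\theta_l\tau|. \tag{15}$$

If $\tau=0$, then $x\ge0$, and the rows (14a) force $x=0$. Then (15) and the constraints give $d=0$. For $\delta=0$, inequality (15) forces $\tau=0$. Hence $x^*$ is efficient.

*Suppose that the formula is unsatisfiable.* If $d\ne0$, scale it so that $\tau=1$. Declare the $i$th variable true when $x_i>0$. Some clause is false, and its three literals have non-positive values. Its row (14b) gives $(1-\delta)\sum|x_i|\le1+\delta$, where the sum is over the three variables of the clause. One of them therefore has $|x_i|\le1/2$, and so $|x_i-\theta_l|\le1/(4L)$ for some $l$. Now (15) gives $1-\delta\le4\delta$, a contradiction. By Lemma 1, $\delta^{\sup}\ge1/5$.

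*Suppose that the formula is satisfiable.* Take $\tau=1$, a satisfying assignment $x\in\{\pm1\}^k$, and $u_{il}=u'_{il}=x_i-\theta_l$. The objectives (14a) and (14b) are non-negative. Since $|u_{il}|\ge1/2$, each row (14c) of $Cd+\delta|C||d|$ is at least $-1+\delta(1+8L)$. By (b), $\delta^{\sup}\le1/(8L+1)$.

An approximation within the factor $L$ thus decides satisfiability. With $\sigma=k+\mu$, we have $L\le s\le4\sigma L$ and $n\le8\sigma L$.

For the first statement, choose $L=(8\sigma)^{\lceil1/\varepsilon\rceil}$. The reduction is polynomial, and $(8\sigma L)^{1-\varepsilon}\le L$.

For the second, fix $\eta>0$ and choose $L=2^{\lceil\eta\sigma\rceil}$. Then $s/\log s=O(L/\eta)$, so $\alpha(s)\le L$ for large $\sigma$. Satisfiability is decided in time $2^{O(\eta\sigma)}$, with an implied constant independent of $\eta$. Since $\eta$ is arbitrary, this contradicts the exponential time hypothesis by the sparsification lemma [14]. □

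## 4 Examples

In all examples $x^*=0$, and the feasible set is the cone $K$. The first two concern the earlier bounds. They use additive tolerances and a small $\varepsilon>0$. In both, Theorem 1 shows that $\delta^{\rm low}$ is within a factor $4$ of $\delta^{\sup}$.

**Example 1.** The lower bound of [10] uses one weight vector $\lambda$, with $1^T\lambda=1$, for which $x^*$ maximizes $\lambda^TC'x$ under all the perturbations. Let

$$K=\{d\in\mathbb R^2;\ d_2\le-\varepsilon|d_1|\},\qquad C=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

On $K$, the smaller entry of $Cd$ is $-|d_1|-|d_2|$. Hence $\delta^{\sup}=1$. A common weight vector must satisfy $\lambda^T(Ch+\delta G|h|)\le0$ for both edges $h=(\pm1,-\varepsilon)^T$. Adding the two inequalities gives $\delta\le\varepsilon/(1+\varepsilon)$.

**Example 2.** The upper bound of [13] restricts $d$ in Lemma 1 to the edges at $x^*$. Let

$$K=\mathbb R^2_+,\qquad C=\begin{pmatrix}1&-1-\varepsilon\\-1-\varepsilon&1\end{pmatrix}.$$

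Both edges give the value $1+\varepsilon$. For non-zero $d\in K$, adding the rows of $Cd+\delta G|d|\ge0$ gives $\delta\ge\varepsilon/2$, and $d=(1,1)^T$ attains this value. So $\delta^{\sup}=\varepsilon/2$. This also shows that the exactness of the edge bound for $n=2$, stated in Theorem 3 of the report version of [13], needs an additional hypothesis.

The last two examples show that both terms of (6) are needed for $\delta^{\rm low}$, up to logarithms.

**Example 3.** Let $K$ be given by $|x|\le\tau$ and the equations $u_l=x-(l/L)\tau$, $l=-L,\dots,L$. Here $\kappa=0$. Take $s=2L+1$ copies of the objective $-\tau$. In the $l$th copy only the coefficient of $u_l$ is perturbed, with scale $1$.

For $\tau=1$, the largest value of $\min_l|u_l|$ is $1/(2L)$, so $\delta^{\sup}=2L$. In (3), take $c$ with $(\tau,x)=(1,0)$ and every $w^j$ with $(\tau,x)=(0,1)$. After normalization, this is a solution for $\delta=1/2$. Thus

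$$\delta^{\sup}/\delta^{\rm low}\ge2(s-1)=2n-6.$$

In particular, the factor $2n$ in Theorem 1 is asymptotically sharp.

**Example 4.** Let $H$ be a Hadamard matrix of order $k$, and let

$$K=\{(\tau,x)\in\mathbb R\times\mathbb R^k;\ \|H^{-1}x\|_\infty\le\tau\}.$$

Here $\kappa=k-1$. Take the single objective $-\tau$ and additive tolerances. Since $\|Hy\|_1\le k^{3/2}$ whenever $\|y\|_\infty\le1$, we have $\delta^{\sup}\ge1/(1+k^{3/2})$.

In (3), take $c=(1,0)$. For the coordinate $\tau$ use the zero vector, and for the coordinate $x_j$ use $(0,ke_j)$, where $e_j$ is the $j$th unit vector. After normalization, this is a solution for $\delta=1/(2k^2)$. Thus $\delta^{\sup}/\delta^{\rm low}\ge\sqrt{\kappa+1}$.

## 5 Conclusion

At a non-degenerate efficient vertex, linear programming certifies a tolerance within $O(s\sqrt{\log s})$ of the supremal one, however many variables and constraints the model has. Unless P = NP, the exponent of $s$ cannot be improved. Degeneracy adds roughly its square root to the factor.

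Two questions remain. The first is the gap between $s/\log s$ and $s\sqrt{\log s}$. The second concerns the term $\sqrt\kappa$. It is necessary for our bound, but we do not know whether another polynomial-time method can reduce it.
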